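\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}

\begin{document}

\title{A Short Consistency Proof for Robust Model Order Selection in Large Dimensional Elliptical Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Terreaux, Ovarlez and Pascal count sources in correlated elliptical noise by whitening the data with a Toeplitz estimate of the scatter matrix and then thresholding the eigenvalues of Maronna's $M$-estimator. This paper gives a short proof of their four consistency theorems, including the large dimensional analysis of Maronna's estimator that they quote from earlier work. An exact formula reduces the Toeplitz step to $2m$ scalar sums in dimension $m$. The $M$-estimator is trapped between two explicit weighted sample covariance matrices. For the robust procedure, the argument needs no moment or tail condition on the texture. Two hypotheses missing from the original statements are identified, and counterexamples show that neither can be omitted.
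\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ounting} the sources in a noisy observation is usually done by counting the large eigenvalues of a covariance estimate. When the dimension $m$ is comparable to the number $N$ of samples, both the correlation and the impulsiveness of the noise create spurious large eigenvalues. For Complex Elliptically Symmetric (CES) noise with a Toeplitz scatter matrix, Terreaux, Ovarlez and Pascal \cite{TOP} remove these effects in two steps. The data are whitened with a diagonal average of either the Sample Covariance Matrix (SCM) or Maronna's Fixed-Point (FP) estimator \cite{Maronna}. Maronna's estimator is then applied to the whitened data. Their main result, given as four theorems, is that the diagonal averages are consistent and that the final estimate is close in spectral norm to an explicit random matrix.

Their proof has two parts. The Toeplitz part adapts Vinogradova, Couillet and Hachem \cite{VCH}: a supremum over all frequencies is discretized, and the noise, signal and cross terms receive separate concentration bounds. The harder part, a random matrix equivalent of Maronna's estimator, is quoted from Couillet, Pascal and Silverstein \cite{CPS} and from Couillet \cite{Couillet}. Both works require a condition linking the tail of the texture to the weight function. The recent version \cite{TJPO} of \cite{TOP} also quotes this equivalent, and assumes a regularly varying texture of index larger than two. Other analyses of Maronna's estimator concern data without texture \cite{RKN}, or a regularized estimator with a different class of weights \cite{LC}.

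This article proves both parts directly. The probabilistic inputs are Bernstein's inequality, the trace lemma and the Bai--Yin bounds. The main idea is to insert the expected weights, with their scale parameter slightly too small or too large, into the fixed-point map. A trace identity shows that this gives a supersolution and a subsolution, and the estimator lies between them.

Several ingredients are known. The leave-one-out calculation and the functions $g$, $v$, $\psi$ below come from \cite{CPS}. The closest precedent for the main idea is the existence proof there, which tests the same weights with a very large parameter in order to apply Yates' theorem \cite{Yates}. Comparison in the matrix order is classical for $M$-estimators \cite{Maronna,KT}. The Toeplitz formula is a form of circulant embedding, used for norm bounds in \cite{SVW} for example, and the Fourier quadratic forms and the bias bound are as in \cite{VCH}.

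Section II gives the model. Sections III and IV state the theorems, numbered as in \cite{TOP}. Section V contains the counterexamples and a comparison with the earlier proof. The proofs are in the appendices.

\textit{Notations}: Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the usual order on Hermitian matrices. For an $m\times m$ matrix $\mb A$, the biased Toeplitz average is
\[
[\Tp(\mb A)]_{j,k}=\frac1m\sum_{j'-k'=j-k}A_{j',k'} .
\]
The letters $K$ and $\kappa$ denote positive constants, independent of $N$, which may change from line to line.

\section{Model and Assumptions}

The observations are
\begin{equation}
\mb y_i=\mb M\mb s_i+\sqrt{\tau_i}\,\mb C^{1/2}\mb x_i\in\mathbb C^m,\qquad 1\le i\le N,
\end{equation}
with a deterministic $m\times p$ matrix $\mb M$ and textures $\tau_i>0$. Let $\mb Y$, $\mb S$, $\mb X$ have columns $\mb y_i$, $\mb s_i$, $\mb x_i$, and let $\mu_N=\frac1N\sum_i\delta_{\tau_i}$. The first three assumptions hold throughout.

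\smallskip
\noindent\textbf{Assumption 1}: $N\to\infty$, $m/N\to c>0$, and $p$ is fixed.

\smallskip
\noindent\textbf{Assumption 2}:
\begin{itemize}
\item $\mb C=[c_{k-j}]_{j,k}\succeq0$ for all $m$, where $\sum_{k\in\mathbb Z}|c_k|<\infty$ and $c_0>0$.
\item $\mb X$ is independent of all textures and sources. Either its columns are independent and uniform on the complex sphere of radius $\sqrt m$, or its entries are i.i.d.\ with a fixed sub-Gaussian law of mean zero and variance one.
\end{itemize}

\noindent\textbf{Assumption 3}: The columns of $\mb M$ have bounded $\ell^1$ norms. The sources are $\mb S=\boldsymbol\delta^H\mb\Gamma^{1/2}$ as in \cite{TOP}, or $\mb S=\mb\Gamma^{1/2}\boldsymbol\delta^H$ as in \cite{TJPO}, where $\boldsymbol\delta$ is an $N\times p$ standard Gaussian matrix and $\mb\Gamma\succeq0$ has bounded norm.

\smallskip
The matrix $\mb C$ has bounded norm. It is invertible for each $m$, since its symbol is continuous, nonnegative and not identically zero. Assumption 2 covers the spherical model of \cite{TOP}, the Gaussian entries used in its proofs, and the sub-Gaussian entries of \cite{TJPO}. This is how we read the ``white noise'' hypothesis of \cite{TOP}; no claim is made for entries with only two moments.

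The next assumption is used whenever an $M$-estimator is involved.

\smallskip
\noindent\textbf{Assumption 4}:
\begin{itemize}
\item $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $\phi(x)=xu(x)$ increases strictly to $\Phi_\infty\in(1,1/c)$.
\item Almost surely, $(\mu_N)$ is tight on $[0,\infty)$ and $\liminf\mu_N([a,\infty))>1/\Phi_\infty$ for some $a>0$.
\end{itemize}
The second item holds for i.i.d.\ textures with any law on $(0,\infty)$, which is the CES model. It also follows from the hypotheses of \cite{CPS} or \cite{Couillet}, on which \cite{TOP} relies.

The last assumption is used only in Theorems 2 and 4. It is not stated in \cite{TOP}, but both theorems are false without it (Section V).

\smallskip
\noindent\textbf{Assumption 5}: $\sup_m\|\mb C^{-1}\|<\infty$.

\section{Model Order Selection: the SCM Approach}

\subsection{Whitening Step}

Let $\widetilde{\mb C}_{SCM}=\Tp(\mb Y\mb Y^H/N)$.

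\begin{theorem}[Consistency of $\widetilde{\mb C}_{SCM}$]
Suppose that, almost surely,
\begin{equation}\label{tex}
\frac1N\sum_i\tau_i\to\E[\tau]\in(0,\infty),\qquad \frac{\log N}{N}\max_i\tau_i\to0 .
\end{equation}
Then $\|\widetilde{\mb C}_{SCM}-\E[\tau]\,\mb C\|\as0$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The second condition in \eqref{tex} is not stated in \cite{TOP}, although the bound in its Lemma 8 needs it to be useful. For an i.i.d.\ sequence it holds as soon as $\E[\tau\log^+\tau]<\infty$, since the Borel--Cantelli lemma then gives $\max_{i\le N}\tau_i\log^+\tau_i=o(N)$. Section V shows that this moment condition is sharp.

\subsection{Estimation of the covariance matrix}

Maronna's estimator of vectors $\mb z_1,\dots,\mb z_N$ is the solution $\mb Z\succ0$ of $\mb Z=F(\mb Z)$, where
\begin{equation}\label{F}
F(\mb Z)=\frac1N\sum_iu(q_i(\mb Z))\,\mb z_i\mb z_i^H,\quad
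q_i(\mb Z)=\frac{\mb z_i^H\mb Z^{-1}\mb z_i}{m}.
\end{equation}
There is at most one solution, by Lemma~\ref{comp}. Put $\check{\mb C}_{SCM}=\widetilde{\mb C}_{SCM}/\E[\tau]$, and let $\check{\mb\Sigma}_{SCM}$ be Maronna's estimator of the vectors $\check{\mb C}_{SCM}^{-1/2}\mb y_i$. Define
\begin{gather*}
g(x)=\frac{x}{1-c\phi(x)},\qquad v=u\circ g^{-1},\qquad \psi(x)=xv(x),\\
h=\phi\circ g^{-1}=\frac{\psi}{1+c\psi}.
\end{gather*}
The function $v$ is non-increasing. The functions $h$ and $\psi$ are continuous and increase strictly from $0$ to $\Phi_\infty$ and $\Phi_\infty/(1-c\Phi_\infty)$ respectively. Hence a unique $\gamma>0$, depending on $N$, satisfies
\begin{equation}\label{gamma}
\frac1N\sum_ih(\gamma\tau_i)=1 .
\end{equation}
With $v_i=v(\gamma\tau_i)$ and $\mb y_{wi}=\mb C^{-1/2}\mb y_i$, let
\[
\hat{\mb S}=\frac1N\sum_iv_i\,\mb y_{wi}\mb y_{wi}^H .
\]

\begin{theorem}[Convergence of $\check{\mb\Sigma}_{SCM}$]
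Under \eqref{tex} and Assumptions 4 and 5, $\check{\mb\Sigma}_{SCM}$ almost surely exists for all large $N$, and $\|\check{\mb\Sigma}_{SCM}-\hat{\mb S}\|\as0$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Model order selection}

On the orthogonal complement of the columns of $\mb C^{-1/2}\mb M$, the quadratic form of $\hat{\mb S}$ is at most that of $\max_i(\tau_iv_i)\,\mb X\mb X^H/N$. By Theorem 2, the min-max principle and fact (P3) of Appendix A, for each $\epsilon>0$ at most $p$ eigenvalues of $\check{\mb\Sigma}_{SCM}$ eventually exceed $t+\epsilon$, where
\[
t=\frac{\Phi_\infty(1+\sqrt c)^2}{\gamma\,(1-c\Phi_\infty)}
\]
is the threshold of \cite{Couillet,TOP}.

\section{Model Order Selection: the Robust Approach}

\subsection{Whitening Step}

Let $\widehat{\mb C}_{FP}$ be Maronna's estimator of the $\mb y_i$, and put
\[
\widetilde{\mb C}_{FP}=\Tp(\widehat{\mb C}_{FP}),\qquad \beta=\frac1N\sum_i\tau_iv_i .
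\]
As in \cite{TOP}, this definition presupposes that $\widehat{\mb C}_{FP}$ exists. Existence is classical for samples in general position \cite{KT,OTKP}, and under Assumption 5 it also follows from Proposition~\ref{weights}.

\begin{theorem}[Consistency of $\widetilde{\mb C}_{FP}$]
Under Assumption 4,
\[
\|\widetilde{\mb C}_{FP}-\beta\,\mb C\|\as0 .
\]
If $\mu_N$ almost surely converges weakly to the law of a variable $\tau$, as it does for i.i.d.\ textures, then $\beta$ may be replaced by $\E[v(\tau\gamma)\tau]$, the expectation being over $\tau$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Estimation of the covariance matrix and of the order}

Put $\check{\mb C}_{FP}=\widetilde{\mb C}_{FP}/\beta$, with either value of $\beta$, and let $\check{\mb\Sigma}_{FP}$ be Maronna's estimator of the vectors $\check{\mb C}_{FP}^{-1/2}\mb y_i$.

\begin{theorem}[Convergence of $\check{\mb\Sigma}_{FP}$]
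Under Assumptions 4 and 5, $\check{\mb\Sigma}_{FP}$ almost surely exists for all large $N$, and $\|\check{\mb\Sigma}_{FP}-\hat{\mb S}\|\as0$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The threshold $t$ therefore applies to $\check{\mb\Sigma}_{FP}$ as well.

\section{Counterexamples and Comparisons}

\subsection{The two added hypotheses}

Take $\mb M=\mb 0$ and $\mb X$ standard complex Gaussian. Let $\check{\mb C}$ and $\check{\mb\Sigma}$ refer to either procedure. Lemma~\ref{inv}, Proposition~\ref{weights} and \eqref{equiv} give, almost surely for large $N$,
\[
\hat{\mb S}\succeq\kappa\mb I,\qquad
\check{\mb\Sigma}\preceq K\,\check{\mb C}^{-1/2}\mb C\,\check{\mb C}^{-1/2}.
\]
So $\|\check{\mb\Sigma}-\hat{\mb S}\|\not\to0$ whenever $\min_{\mb e\ne\mb 0}\mb e^H\mb C\mb e/\mb e^H\check{\mb C}\mb e$ tends to zero along a subsequence.

\emph{A finite mean does not suffice in Theorems 1 and 2.} Let $\mb C=\mb I$ and let $(\tau_i)$ be i.i.d.\ with $\E[\tau]=1$ and $\E[\tau\log^+\tau]=\infty$. By the Borel--Cantelli lemmas, $\tau_N\le N$ eventually and $\limsup\tau_N\log^+\tau_N/N=\infty$. Thus $\limsup\tau_N\log N/N=\infty$. If $\tau_i$ is the largest of the first $N$ textures, formula \eqref{frame} gives
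\[
\|\widetilde{\mb C}_{SCM}\|\ge\frac{\tau_i}{2N}\max_l|\mb d_l^H\mb x_i|^2 .
\]
The $m$ vectors $\mb d_l$ with even $l$ are orthonormal, so the maximum is below $\frac12\log m$ with probability at most $(1-m^{-1/2})^m\le e^{-\sqrt m}$. Hence $\limsup\|\widetilde{\mb C}_{SCM}\|=\infty$ almost surely, and both conclusions fail. The logarithm is the one known for the autocovariance matrix of a single time series \cite{XW}.

\emph{Assumption 5 cannot be omitted in Theorems 2 and 4.} Let $\tau_i=1$, $c_0=2$, $c_{\pm1}=-1$, and $c_k=0$ otherwise. Both $\mb Y\mb Y^H/N$ and $\widehat{\mb C}_{FP}$ eventually dominate $\kappa\mb C$. Since $\Tp$ preserves the order,
\[
\check{\mb C}\succeq\kappa\,\Tp(\mb C)=\kappa\left[\left(1-\tfrac1m\right)\mb C+\tfrac2m\mb I\right].
\]
But $\lambda_{\min}(\mb C)=2-2\cos\frac{\pi}{m+1}=O(m^{-2})$, so the minimum above is $O(1/m)$.

\subsection{Comparison with the earlier proof}

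In the Toeplitz step, formula \eqref{frame} leaves no discretization error to estimate. One triangle inequality replaces the concentration arguments of \cite{TOP} for the signal and cross terms.

In the Maronna step, \cite{CPS} studies the extreme ratios of the unknown weights to the $v_i$ and argues by contradiction. Since $\phi$ flattens at infinity, unbounded textures need a separate argument there, and the condition
\[
\lim_{x\to\infty}\frac{\limsup_N\mu_N((x,\infty))}{\phi(\alpha x)-\phi(\alpha'x)}=0\qquad(\alpha>\alpha'>0).
\]
In Appendix B, random matrix estimates are applied only to explicit weights. The strict inequality comes from the average \eqref{gamma}, where textures of moderate size already supply it. A single scalar then passes it to all samples, so large textures need no separate treatment.

\section{Conclusion}

The consistency theorems of \cite{TOP} follow from a finite Fourier formula and a comparison principle, without any earlier asymptotic result on $M$-estimators. The proof also separates the two whitening methods. For i.i.d.\ textures of finite mean, SCM whitening is almost surely consistent when $\E[\tau\log^+\tau]<\infty$ and can fail otherwise. Robust whitening is consistent for every texture law.

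\appendices

\section{Proof of Theorem 1}

\subsection{Conventions and standard facts}

The entries of $\mb S$ are Gaussian with bounded variances, and $\|\mb S\|^2\le\|\mb\Gamma\|\Tr(\boldsymbol\delta^H\boldsymbol\delta)$. Gaussian tail bounds therefore give, almost surely,
\begin{equation}\label{S}
\|\mb S\|^2=O(N),\qquad \max_i\|\mb s_i\|^2=O(\log N).
\end{equation}
In all the appendices we condition on the sources and textures, so only $\mb X$ is random. Constants may depend on this conditioning.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. By the Borel--Cantelli lemma, polynomially many such events, with uniform bounds, almost surely all hold for large $N$. In this way, every $O(\cdot)$ and $o(\cdot)$ below is almost sure and uniform in the indices $i,j,l$. We use three standard facts, in which $\epsilon>0$ is fixed.

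\smallskip
\noindent(P1) \emph{Bernstein's inequality} \cite[Thm.~2.8.1]{Vershynin}. If the $\xi_i$ are independent real variables with sub-exponential norms at most $\alpha_i$, then $|\sum_i(\xi_i-\E\xi_i)|>\epsilon$ has probability at most
\[
2\exp\left(-\kappa\min\left\{\frac{\epsilon^2}{\sum_i\alpha_i^2},\frac{\epsilon}{\max_i\alpha_i}\right\}\right).
\]
For deterministic $\mb e$, the variable $|\mb e^H\mb x_i|^2$ has mean $\|\mb e\|^2$ and sub-exponential norm at most $K\|\mb e\|^2$ \cite[Secs.~2.7, 3.4]{Vershynin}.

\smallskip
\noindent(P2) \emph{Trace lemma} \cite[Lemma~2.7]{BS}. If $\mb A$ is independent of $\mb x_i$, then $|\mb x_i^H\mb A\mb x_i-\Tr\mb A|\le\epsilon m\|\mb A\|$ w.o.p.

\smallskip
\noindent(P3) \emph{Bai--Yin bounds} (\cite{BY}; see \cite[Thm.~2.10]{BEKYY} for the probability estimate). If $J$ is a deterministic index set with $|J|/N\to c'>c$, then w.o.p.\ the eigenvalues of $\frac1N\sum_{i\in J}\mb x_i\mb x_i^H$ lie within $\epsilon$ of $[(\sqrt{c'}-\sqrt c)^2,(\sqrt{c'}+\sqrt c)^2]$.

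\smallskip
The spherical cases of (P2) and (P3) follow from the Gaussian ones. Indeed, $\mb x_i$ then has the law of $\sqrt m\,\mb g_i/\|\mb g_i\|$ with $\mb g_i$ standard Gaussian, and $|\|\mb g_i\|^2/m-1|\le\epsilon$ w.o.p.

\subsection{The Toeplitz average}

For $0\le l<2m$, let $\mb d_l=m^{-1/2}(e^{\imath\pi lk/m})_{0\le k<m}$. Then
\begin{equation}\label{frame}
\Tp(\mb A)=\frac12\sum_{l=0}^{2m-1}(\mb d_l^H\mb A\mb d_l)\,\mb d_l\mb d_l^H .
\end{equation}
Indeed, the coefficient of $A_{j',k'}$ in entry $(j,k)$ of the right side is $\frac1{2m^2}\sum_le^{\imath\pi l(j-k-j'+k')/m}$. Since $|j-k-j'+k'|<2m$, this is $1/m$ if $j'-k'=j-k$ and zero otherwise.

By \eqref{frame}, $\Tp$ preserves the order $\preceq$. As $\Tp(\mb I)=\mb I$, we also get, for Hermitian $\mb A$,
\begin{equation}\label{norm}
\|\Tp(\mb A)\|\le\max_l|\mb d_l^H\mb A\mb d_l| .
\end{equation}

\begin{lemma}\label{toep}
Let $0\le w_i\le K$ be deterministic, with $\omega=\frac1N\sum_iw_i\tau_i=O(1)$ and $\max_iw_i\tau_i=o(N/\log N)$. Then $\mb A=\frac1N\sum_iw_i\mb y_i\mb y_i^H$ satisfies $\|\Tp(\mb A)-\omega\mb C\|\as0$.
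\end{lemma}

\begin{proof}
Apply (P1) with $\alpha_i=Kw_i\tau_i/N$. Both $\max_i\alpha_i$ and $\sum_i\alpha_i^2$ are $o(1/\log N)$, so
\[
\frac1N\sum_iw_i\tau_i|\mb d_l^H\mb C^{1/2}\mb x_i|^2=\omega\,\mb d_l^H\mb C\mb d_l+o(1).
\]
Assumption 3 gives $\|\mb d_l^H\mb M\|^2=O(1/m)$, so by \eqref{S},
\begin{equation}\label{sig}
\frac1N\sum_iw_i|\mb d_l^H\mb M\mb s_i|^2=O(1/m).
\end{equation}
The triangle inequality in $\mathbb C^N$ now yields $\mb d_l^H\mb A\mb d_l=\omega\,\mb d_l^H\mb C\mb d_l+o(1)$. Thus $\|\Tp(\mb A-\omega\mb C)\|\to0$ by \eqref{norm}. Finally, $\|\Tp(\mb C)-\mb C\|\le\sum_{|k|<m}|kc_k|/m\to0$ by dominated convergence.
\end{proof}

Theorem 1 is the case $w_i=1$.\hfill$\square$

\section{The Weights of Maronna's Estimator}

Assumption 4 is in force. We consider the vectors
\begin{equation}\label{z}
\mb z_i=\mb B\mb s_i+\sqrt{\tau_i}\,\mb V^H\mb x_i\in\mathbb C^n,\qquad m-p\le n\le m,
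\end{equation}
where $\mb B$ and $\mb V$ are deterministic, $\|\mb B\|=O(1)$ and $\mb V^H\mb V=\mb I_n$. The main case is $\mb V=\mb I_m$. The general case serves only to avoid Assumption 5 in Theorem 3. The normalization in \eqref{F} remains $1/m$.

\begin{proposition}\label{weights}
Almost surely, Maronna's estimator $\mb Z^*$ of the vectors \eqref{z} exists for all large $N$, and
\[
\max_i\left|u(q_i(\mb Z^*))/v_i-1\right|\to0 .
\]
\end{proposition}

\subsection{Preliminaries}

Since $u$ is non-increasing, each $u(q_i(\mb Z))$ is non-decreasing in $\mb Z$, and so is $F(\mb Z)$.

\begin{lemma}[Comparison]\label{comp}
If $\mb Z_-,\mb Z_+\succ0$ satisfy $\mb Z_-\preceq F(\mb Z_-)$ and $F(\mb Z_+)\preceq\mb Z_+$, then $\mb Z_-\preceq\mb Z_+$, and $F$ has a fixed point between them.
\end{lemma}

\begin{proof}
The $\mb z_i$ span the space, because $F(\mb Z_-)\succ0$. Let $\alpha$ be minimal with $\mb Z_-\preceq\alpha\mb Z_+$. If $\alpha>1$, then $u(x/\alpha)<\alpha u(x)$ for all $x\geq0$, since $\phi$ increases strictly. Hence
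\[
\mb Z_-\preceq F(\mb Z_-)\preceq F(\alpha\mb Z_+)\prec\alpha F(\mb Z_+)\preceq\alpha\mb Z_+,
\]
which contradicts minimality. So $\mb Z_-\preceq\mb Z_+$. The iterates $F^k(\mb Z_-)$ increase, stay below $\mb Z_+$, and converge to a fixed point.
\end{proof}

By Assumption 4, we can choose $b>a$ with
\[
\liminf\mu_N([a,b])>1/\Phi_\infty>\limsup\mu_N((b,\infty)).
\]
Equation \eqref{gamma} gives
\[
h(\gamma a)\,\mu_N([a,b])\le1\le h(\gamma b)+\Phi_\infty\,\mu_N((b,\infty)),
\]
so $\kappa\le\gamma\le K$ for large $N$. Let $J=\{i:a\le\tau_i\le b\}$. The next lemma says that the sources do not spoil the lower bound in (P3).

\begin{lemma}\label{inv}
W.o.p., $\frac1N\sum_{i\in J\setminus\{j\}}\mb z_i\mb z_i^H\succeq\kappa\mb I$ for all $j$.
\end{lemma}

\begin{proof}
Fix $j$ and $c'\in(c,1/\Phi_\infty)$. Split $J\setminus\{j\}$ into $J_1$ of size $\lceil c'N\rceil$ and $J_2$ of size at least $\kappa N$. Write the sum accordingly as $\mb A_1+\mb A_2$. By (P3), $\mb e^H\mb A_1\mb e\ge\kappa\|\mb e\|^2$ whenever $\mb B^H\mb e=\mb 0$. By the min-max principle, $\mb A_1\succeq\kappa(\mb I-\mb P)$, where $\mb P$ projects onto $p$ lowest eigenvectors of $\mb A_1$.

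For a fixed unit vector $\mb e$ and $i\in J_2$, the variable $|\mb e^H\mb z_i|^2$ has mean at least $a$ and sub-exponential norm $O(\log N)$. Thus $\E\mb A_2\succeq\kappa\mb I$, and $|\mb e^H(\mb A_2-\E\mb A_2)\mb e|\le\epsilon$ w.o.p.\ by (P1). As $\mb P$ is independent of $\mb A_2$ and has fixed rank, polarization gives $\mb P\mb A_2\mb P\succeq\kappa\mb P$ w.o.p. Also $\|\mb A_2\|\le K$ by (P3) and \eqref{S}. Hence, for all $\mb e$,
\begin{align*}
\|\mb e-\mb P\mb e\|&\le K\|\mb A_1^{1/2}\mb e\|,\\
\|\mb P\mb e\|&\le K\|\mb A_2^{1/2}\mb e\|+K\|\mb e-\mb P\mb e\| .
\end{align*}
Together these give $\|\mb e\|^2\le K\,\mb e^H(\mb A_1+\mb A_2)\mb e$.
\end{proof}

Finally, the monotonicity of $u,\phi,v,\psi$ shows that $u(\sigma x)/u(x)$ and $v(\sigma x)/v(x)$ lie between $1$ and $1/\sigma$ for all $\sigma>0$. Using this for $x\ge1$, and the monotonicity and continuity of $u$ for $x\le1$, we obtain
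\begin{equation}\label{u}
\frac1{u(x)}\le\frac{1+x}{u(1)},\qquad
\frac{u(x')}{u(x)}\to1\ \text{ as }\ \frac{|x'-x|}{1+x}\to0 .
\end{equation}

\subsection{Proof of Proposition \ref{weights}}

Fix $\sigma>0$ with $\sigma\ne1$. Constants may depend on $\sigma$. Let $w_j$, $\psi_j$, $h_j$, $r_j$ be the values of $v$, $\psi$, $h$, $g^{-1}$ at $\sigma\gamma\tau_j$, so that $w_j=u(r_j)$ and $h_j=w_jr_j$. The trial matrix is
\[
\mb Z=\frac1N\sum_iw_i\mb z_i\mb z_i^H,\qquad\text{with}\quad
\mb Z_j=\mb Z-\frac{w_j}N\mb z_j\mb z_j^H .
\]

\subsubsection{The quadratic forms}
The $w_i$ with $i\in J$ are bounded below, so $\|\mb Z_j^{-1}\|\le K$ by Lemma~\ref{inv}. The matrix $\mb Z_j^{-1}-\mb Z^{-1}$ has rank at most one and bounded norm, hence bounded trace. Moreover, $w_j\tau_j=\psi_j/(\sigma\gamma)$ is bounded and $w_j\|\mb B\mb s_j\|^2=o(m)$. Since $\mb Z_j$ is independent of $\mb x_j$, (P2) gives
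\[
\frac{w_j}m\,\mb z_j^H\mb Z_j^{-1}\mb z_j=\rho\,\psi_j+o(1),\qquad
\rho=\frac{\Tr\mb Z^{-1}}{m\sigma\gamma}=O(1).
\]
By the Sherman--Morrison formula and $h_j=\psi_j/(1+c\psi_j)$,
\begin{equation}\label{key}
w_jq_j(\mb Z)=\frac{\rho\psi_j}{1+c\rho\psi_j}+o(1)=\zeta_jh_j+o(1),
\end{equation}
where
\[
\zeta_j=1+\frac{\rho-1}{1+c\rho\psi_j}.
\]

\subsubsection{The sign of $\rho-1$}
The average over $j$ of the left side of \eqref{key} is $\frac1m\Tr(\mb Z^{-1}\mb Z)=n/m\to1$. Therefore
\[
(\rho-1)\,\frac1N\sum_j\frac{h_j}{1+c\rho\psi_j}=1-\frac1N\sum_jh_j+o(1).
\]
By \eqref{gamma}, $1-\frac1N\sum_jh_j$ is the average of $h(\gamma\tau_j)-h(\sigma\gamma\tau_j)$. All these terms have the sign of $1-\sigma$. Those with $j\in J$ have modulus at least $\kappa$, because $\gamma\tau_j$ then stays in a compact subset of $(0,\infty)$. The average on the left lies in $(0,\Phi_\infty]$. So, for large $N$, $\rho-1$ has the sign of $1-\sigma$ and is bounded away from zero. The same holds for all the $\zeta_j-1$, since $\rho\psi_j$ is bounded.

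There is thus a constant $\theta$, strictly between $1$ and $1/\sigma$, such that for large $N$ and all $j$,
\[
\zeta_j\ge\theta>1\ \text{ if }\sigma<1,\qquad
\zeta_j\le\theta<1\ \text{ if }\sigma>1 .
\]

\subsubsection{The two barriers}
Divide \eqref{key} by $\theta w_j$ and use the first part of \eqref{u}:
\[
q_j(\theta\mb Z)=(\zeta_j/\theta)\,r_j+o(1+r_j).
\]
Since $u$ is non-increasing and $u(r_j)=w_j$, the second part of \eqref{u} gives, for large $N$ and all $j$,
\begin{align*}
u(q_j(\theta\mb Z))&\le(1+o(1))w_j\le\theta w_j\le\sigma^{-2}v_j&&\text{if }\sigma<1,\\
u(q_j(\theta\mb Z))&\ge(1-o(1))w_j\ge\theta w_j\ge\sigma^{-2}v_j&&\text{if }\sigma>1.
\end{align*}
In particular, $F(\theta\mb Z)\preceq\theta\mb Z$ in the first case and $F(\theta\mb Z)\succeq\theta\mb Z$ in the second.

Now fix $\sigma>1$, and let $\mb Z_-$ and $\mb Z_+$ be the matrices $\theta\mb Z$ built from $\sigma$ and from $1/\sigma$. By Lemma~\ref{comp}, $\mb Z^*$ exists and $\mb Z_-\preceq\mb Z^*\preceq\mb Z_+$. By monotonicity of the weights,
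\[
\sigma^{-2}v_j\le u(q_j(\mb Z^*))\le\sigma^2v_j\qquad\text{for all }j.
\]
Letting $\sigma\downarrow1$ along a sequence ends the proof.\hfill$\square$

\section{Proofs of Theorems 2, 3 and 4}

Multiplying the samples by an invertible matrix $\mb R$ changes a solution $\mb Z$ of $\mb Z=F(\mb Z)$ into $\mb R\mb Z\mb R^H$ and leaves its weights unchanged. Let $\hat{\mb\Sigma}$ be Maronna's estimator of the $\mb y_{wi}$, and put $\hat q_i=\frac1m\mb y_{wi}^H\hat{\mb\Sigma}^{-1}\mb y_{wi}$. Then $\widehat{\mb C}_{FP}=\frac1N\sum_iu(\hat q_i)\mb y_i\mb y_i^H$ and, for either procedure,
\begin{equation}\label{equiv}
\check{\mb\Sigma}=\mb R\hat{\mb\Sigma}\mb R^H,\qquad\mb R=\check{\mb C}^{-1/2}\mb C^{1/2}.
\end{equation}
Write $u(\hat q_i)=(1+\epsilon_i)v_i$. Under Assumption 5, Proposition~\ref{weights} applies with $\mb V=\mb I$ and $\mb B=\mb C^{-1/2}\mb M$. It shows that $\hat{\mb\Sigma}$ exists for large $N$ and that
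\begin{equation}\label{eps}
\max_i|\epsilon_i|\to0 .
\end{equation}

\subsection{Proof of Theorem 3}

We have $v_i\le u(0)$ and $\tau_iv_i=\psi(\gamma\tau_i)/\gamma\le K$, while $\tau_iv_i\ge\kappa$ on $J$. So $\kappa\le\beta\le K$. By Lemma~\ref{toep}, the matrix $\mb A=\frac1N\sum_iv_i\mb y_i\mb y_i^H$ satisfies $\|\Tp(\mb A)-\beta\mb C\|\to0$.

If $\mu_N$ converges to the law of $\tau$, the monotone functions $x\mapsto\int\psi(x\tau)\mu_N(d\tau)$ converge to the continuous function $x\mapsto\E[\psi(x\tau)]$, hence uniformly on compact sets. This gives $\beta-\E[v(\tau\gamma)\tau]\to0$.

It remains to show that $\|\Tp(\widehat{\mb C}_{FP}-\mb A)\|\to0$.

\subsubsection{With Assumption 5}
Since $\Tp$ preserves the order, this norm is at most $\max_i|\epsilon_i|\,\|\Tp(\mb A)\|$, and \eqref{eps} concludes. This case is all that Theorem 4 needs.

\subsubsection{Without Assumption 5}
The whitened sources may be unbounded, so we project them out. Choose $\mb V$ with $n=m-p$ orthonormal columns and $\mb V^H\mb C^{-1/2}\mb M=\mb 0$. The vectors $\mb z_i=\mb V^H\mb y_{wi}$ have the form \eqref{z} with $\mb B=\mb 0$. Let $F$, $q_i$ and $\mb Z^*$ refer to them, and put $q_i^*=q_i(\mb Z^*)$ and $\mb W=\mb V^H\hat{\mb\Sigma}\mb V$.

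Restrict the maximum in $\mb y^H\hat{\mb\Sigma}^{-1}\mb y=\max_{\mb e\ne\mb 0}|\mb e^H\mb y|^2/\mb e^H\hat{\mb\Sigma}\mb e$ to the range of $\mb V$. This gives $\hat q_i\ge q_i(\mb W)$, so
\[
\mb W=\frac1N\sum_iu(\hat q_i)\mb z_i\mb z_i^H\preceq F(\mb W).
\]
Lemma~\ref{comp} yields $\mb W\preceq\mb Z^*$, hence $\hat q_i\ge q_i^*$. By Proposition~\ref{weights}, $-1\le\epsilon_i\le o(1)$. Multiplying each fixed-point equation by the inverse of its solution and taking traces gives $\sum_i\phi(\hat q_i)=N$ and $\sum_i\phi(q_i^*)=Nn/m$. So
\begin{equation}\label{defect}
\sum_i\left[\phi(\hat q_i)-\phi(q_i^*)\right]=Np/m=O(1),
\end{equation}
and every term is nonnegative.

Fix $L,\eta>0$. For $\tau_i\le L$, the numbers $q_i^*\le\Phi_\infty/u(q_i^*)\le2\Phi_\infty/v_i$ are bounded. As $\phi$ is continuous and strictly increasing, \eqref{defect} shows that only $O(1)$ of these indices have $\hat q_i>q_i^*+\eta$. Letting $N\to\infty$, then $\eta\to0$ and $L\to\infty$, we get $\frac1N\sum_i|\epsilon_i|\to0$ from \eqref{u}, Proposition~\ref{weights} and tightness.

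Put $\xi_{il}=|\mb d_l^H\mb C^{1/2}\mb x_i|^2$. By \eqref{norm} and \eqref{sig}, for every $L>0$,
\begin{align*}
\|\Tp(\widehat{\mb C}_{FP}-\mb A)\|&\le\max_l\frac KN\sum_i|\epsilon_i|\,\xi_{il}+o(1)\\
&\le\max_l\frac KN\sum_i\xi_{il}\,\mb 1_{\{\xi_{il}>L\}}+o(1).
\end{align*}
The last summands have means at most $\E[\xi_{il}^2]/L\le K/L$. By (P1), the right side is at most $K/L+o(1)$, and $L$ is arbitrary.\hfill$\square$

\subsection{Proofs of Theorems 2 and 4}

Since $v_i$ and $\tau_iv_i$ are bounded, \eqref{S} and (P3) give $\|\hat{\mb S}\|=O(1)$. By \eqref{eps},
\[
\|\hat{\mb\Sigma}-\hat{\mb S}\|\le\max_i|\epsilon_i|\,\|\hat{\mb S}\|\to0 .
\]
Theorem 1 or Theorem 3 gives $\|\check{\mb C}-\mb C\|\to0$. By Assumption 5, the spectra of both matrices eventually lie in a fixed compact interval of $(0,\infty)$, on which $x^{-1/2}$ is a uniform limit of polynomials. Hence $\|\check{\mb C}^{-1/2}-\mb C^{-1/2}\|\to0$ and $\|\mb R-\mb I\|\to0$. By \eqref{equiv}, $\check{\mb\Sigma}$ exists for large $N$ and $\|\check{\mb\Sigma}-\hat{\mb S}\|\to0$.\hfill$\square$

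\begin{thebibliography}{99}

\bibitem{TOP} E.~Terreaux, J.-P.~Ovarlez, and F.~Pascal, ``Robust model order selection in large dimensional elliptically symmetric noise,'' arXiv:1710.06735, 2017.

\bibitem{Maronna} R.~A.~Maronna, ``Robust $M$-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~4, pp.~51--67, 1976.

\bibitem{VCH} J.~Vinogradova, R.~Couillet, and W.~Hachem, ``Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~4903--4913, 2015.

\bibitem{CPS} R.~Couillet, F.~Pascal, and J.~W.~Silverstein, ``The random matrix regime of Maronna's $M$-estimator with elliptically distributed samples,'' \emph{J. Multivariate Anal.}, vol.~139, pp.~56--78, 2015.

\bibitem{Couillet} R.~Couillet, ``Robust spiked random matrices and a robust G-MUSIC estimator,'' \emph{J. Multivariate Anal.}, vol.~140, pp.~139--161, 2015.

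\bibitem{TJPO} E.~Terreaux, E.~Jay, F.~Pascal, and J.-P.~Ovarlez, ``A robust framework for model order selection in correlated large-dimensional CES noise,'' arXiv:2606.06426, 2026.

\bibitem{RKN} E.~Romanov, G.~Kur, and B.~Nadler, ``Tyler's and Maronna's $M$-estimators: non-asymptotic concentration results,'' arXiv:2206.10167, 2022.

\bibitem{LC} C.~Louart and R.~Couillet, ``A concentration of measure and random matrix approach to large dimensional robust statistics,'' arXiv:2006.09728, 2020.

\bibitem{Yates} R.~D.~Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, pp.~1341--1347, 1995.

\bibitem{KT} J.~T.~Kent and D.~E.~Tyler, ``Redescending $M$-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~19, pp.~2102--2119, 1991.

\bibitem{SVW} B.~M.~Sanandaji, T.~L.~Vincent, and M.~B.~Wakin, ``Concentration of measure inequalities for Toeplitz matrices with applications,'' arXiv:1112.1968, 2011.

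\bibitem{OTKP} E.~Ollila, D.~E.~Tyler, V.~Koivunen, and H.~V.~Poor, ``Complex elliptically symmetric distributions: survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol.~60, pp.~5597--5625, 2012.

\bibitem{XW} H.~Xiao and W.~B.~Wu, ``Covariance matrix estimation for stationary time series,'' \emph{Ann. Statist.}, vol.~40, pp.~466--493, 2012.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{BS} Z.~D.~Bai and J.~W.~Silverstein, ``No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices,'' \emph{Ann. Probab.}, vol.~26, pp.~316--345, 1998.

\bibitem{BY} Z.~D.~Bai and Y.~Q.~Yin, ``Limit of the smallest eigenvalue of a large dimensional sample covariance matrix,'' \emph{Ann. Probab.}, vol.~21, pp.~1275--1294, 1993.

\bibitem{BEKYY} A.~Bloemendal, L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau, and J.~Yin, ``Isotropic local laws for sample covariance and generalized Wigner matrices,'' \emph{Electron. J. Probab.}, vol.~19, no.~33, 2014.

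\end{thebibliography}

\end{document}
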